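\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{remark}[dfn]{Remark}
\newtheorem{exm}[dfn]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{The Exact Limit of Time-Varying Residual Dynamics for Generalized Inverse Mixed Variational Inequalities Is Attained at Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider generalized inverse mixed variational inequality problems (GIMVIPs) with Lipschitz operators $T$ and $g$, where $T$ is strongly monotone and $(T,g)$ is strongly coupled monotone. The known inertial systems driven by the projection residual require one of the two condition numbers to be below $\sqrt2$. We replace this requirement by an explicit inequality, which holds for arbitrary condition numbers once the projection parameter is small. When it holds, a third-order system with positive periodic coefficients converges exponentially on every problem with the given constants. When it fails, there is a problem in Hilbert space and a starting point from which no scalar-coefficient residual system of any order gets closer to the solution. Orders one and two fail for all coefficients when both condition numbers are at least $\sqrt2$. The main tool is a simulation theorem: every explicit Runge--Kutta step is a limit of period maps of the third-order system, uniformly over operators with a given Lipschitz constant. In discrete time, with signed coefficients and exact arithmetic, two stored points suffice for linear convergence. For condition numbers at least $2$, three stored points achieve a cost per digit that is polynomial in that of the best deterministic residual algorithm.
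\end{abstract}

MSC Classification (2020): 47J20, 37C75, 65K15, 90C60.

\section{Introduction}

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:K\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. For operators $T,g:H\to H$, the \textbf{generalized inverse mixed variational inequality problem (GIMVIP)} asks for $w^*\in H$ with $T(w^*)\in K$ and
\begin{equation}\label{gimvi}
\langle g(w^*),y-T(w^*)\rangle+f(y)-f(T(w^*))\ge0,\quad\forall y\in K.
\end{equation}
For $f=0$, the choice $T=I$ gives the classical \textbf{variational inequality}, and $g=I$ gives the \textbf{inverse variational inequality}. For every $\gamma>0$, the solutions of \eqref{gimvi} are the zeros of the \textbf{residual}
\[
A(w):=T(w)-P_K^{\gamma f}\big(T(w)-\gamma g(w)\big),
\]
where $P_K^{\gamma f}$ is the generalized $f$-projection.

Following Bo\c{t} and Csetnek \cite{BC}, Tran \cite{Tran2} studied the time-varying system
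\begin{equation}\label{second}
\ddot w(t)+\kappa(t)\dot w(t)+\rho(t)A(w(t))=0
\end{equation}
and, with constant coefficients and $0<\kappa_n<1$, its discretization
\begin{equation}\label{hb}
y_n=w_n+(1-\kappa_n)(w_n-w_{n-1}),\qquad w_{n+1}=y_n-\rho_nA(w_n).
\end{equation}
There $T$ is $\lambda$-strongly monotone and $\eta$-Lipschitz, $g$ is $\beta$-Lipschitz, and $(T,g)$ is $\alpha$-strongly coupled monotone. Convergence is proved under the additional hypothesis\footnote{The papers \cite{Tran2,Tran3} print $\gamma^2\beta$ in place of $\gamma^2\beta^2$. The term bounds $\gamma^2\|g(w)-g(w^*)\|^2/\|w-w^*\|^2$, so the square is needed.}
\begin{equation}\label{olda}
a:=\lambda+\gamma\alpha-\tfrac12\big(\eta^2+\gamma^2\beta^2+1\big)>0.
\end{equation}
The third-order system of \cite{Tran3}, which has constant coefficients, is analyzed under the same hypothesis. In terms of the condition numbers
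\[
p:=\eta/\lambda,\qquad q:=\eta\beta/\alpha,
\]
hypothesis \eqref{olda} forces $p^{-2}+q^{-2}>1$ (Remark~\ref{rem}). It therefore excludes even $p=q=2$. Implicit methods for monotone pairs \cite{He,LDT} avoid such restrictions, but they use the operators separately and solve an auxiliary problem at each step.

We determine how far \eqref{olda} can be relaxed for dynamics that use only the residual. The answer is given by
\begin{equation}\label{astar}
a_*:=\lambda+2\sqrt{\gamma\alpha}-\gamma\sigma,\qquad
\sigma:=\beta\max\Big\{0,-\cos\Big(\arccos\frac1p+\arccos\frac1q\Big)\Big\},
\end{equation}
and by the system
\begin{equation}\label{third}
\dddot w(t)+\kappa(t)\ddot w(t)+\mu(t)\dot w(t)+\rho(t)A(w(t))=0 .
\end{equation}
Note that $a_*>0$ for all small $\gamma$, whatever $p$ and $q$ are. Under the monotonicity and Lipschitz assumptions above, we prove the following.
\begin{itemize}
\item \textbf{Convergence.} If $a_*>0$, there are positive trigonometric polynomials $\kappa,\mu,\rho$, depending only on the constants, for which \eqref{third} converges exponentially on every problem (Theorem~\ref{main}). If $\gamma$ may also vary in time, one nonperiodic system works for all values of the constants (Corollary~\ref{free}).
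\item \textbf{Sharpness of the threshold.} If $a_*\le0$, then no scalar-coefficient residual system of any order, and no deterministic algorithm making a bounded number of residual evaluations, can guarantee any decrease of the error in Hilbert space (Theorem~\ref{imposs}).
\item \textbf{Sharpness of the order.} If $p^{-2}+q^{-2}\le1$, then \eqref{second} fails for all coefficients (Theorem~\ref{ordertwo}).
\item \textbf{Discrete schemes.} If $a_*>0$, then \eqref{hb} with $A(y_n)$ in place of $A(w_n)$ converges linearly for suitable periodic real coefficients (Theorem~\ref{twostep}). Let $\nu:=p\log(1+q/p)$. For a suitable $\gamma$, a discretization of \eqref{third} with real coefficients halves the error in $e^{O(\nu)}$ steps (Theorem~\ref{threestep}). For $p,q\ge2$, every deterministic residual algorithm needs $\Omega(e^{\nu/2})$ evaluations to do so (Theorem~\ref{explower}).
\end{itemize}

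The main new ingredient is Theorem~\ref{sim}. It shows that \eqref{third}, with positive scalar coefficients, can imitate any explicit Runge--Kutta step, however many vectors that step would normally store. The approximation is uniform over nonsmooth operators and over all dimensions.

Several ideas come from earlier work. Computing in a register that is already occupied, and then restoring it, is the technique of Ben-Or and Cleve \cite{BOC}. Bringmann, Ikenmeyer and Zuiddam \cite{BIZ} showed that passing to a limit saves a register in that algebraic setting. Exact low-storage forms of particular methods are studied in \cite{Wil,VGGT}. The power of time-varying gains for linear systems is the subject of Brockett's problem \cite{Bro,MA}, and Shugart and Altschuler \cite{SA} use negative step sizes for saddle problems. Third-order time-varying dynamics for convex minimization appear in \cite{ACR}. Our lower bounds for algorithms use the resisting oracle of Nemirovsky and Yudin \cite{NY}. For linear equations, it is known that a spectrum surrounding the origin defeats transpose-free methods \cite{DEM,CEMMU}, and that a narrow angular gap makes them exponentially slow \cite{CEMMU}. Theorems~\ref{imposs} and~\ref{explower} adapt these two mechanisms to \eqref{gimvi}.

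Section~\ref{sec2} fixes notation and proves the basic estimate. Section~\ref{sec3} constructs the solution by an explicit recursion. Section~\ref{sec4} treats system \eqref{third}, and Section~\ref{sec5} treats the discrete schemes. Section~\ref{sec6} contains the lower bounds, and Section~\ref{sec7} concludes.

\section{Definitions and Preliminaries}\label{sec2}

\begin{dfn}
Let $0<\lambda\le\eta$ and $0<\alpha\le\eta\beta$. The class $\PP=\PP(\lambda,\eta,\alpha,\beta)$ consists of all problems \eqref{gimvi}, in all real Hilbert spaces, such that $T$ is $\eta$-Lipschitz, $g$ is $\beta$-Lipschitz, and for all $w,w'\in H$,
\begin{align*}
\langle T(w)-T(w'),w-w'\rangle&\ge\lambda\|w-w'\|^2,\\
\langle T(w)-T(w'),g(w)-g(w')\rangle&\ge\alpha\|w-w'\|^2 .
\end{align*}
\end{dfn}

The operator $P_K^{\gamma f}(w)=\arg\min_{y\in K}\{\gamma f(y)+\frac12\|w-y\|^2\}$ is a proximal map. It is therefore firmly nonexpansive, and its variational characterization identifies the solutions of \eqref{gimvi} with the zeros of $A$; see \cite{BaC,Tran2}.

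\noindent\textbf{Notation.} Besides $p,q,\sigma,a_*,\nu$ from the introduction, we use
\begin{gather*}
\theta_1:=\arccos\frac1p,\quad\theta_2:=\arccos\frac1q,\quad\theta:=\theta_1+\theta_2,\quad L:=\eta+\gamma\beta,\quad\gamma_0:=\frac\eta\beta\Big(\frac1{2p}+\frac1q\Big),\\
\varphi(s):=s^2+(\lambda-\gamma\sigma)s+\gamma\alpha=(s-\sqrt{\gamma\alpha})^2+a_*s .
\end{gather*}
Thus $a_*>0$ if and only if $\varphi>0$ on $[0,\infty)$. By ``the constants'' we mean $\lambda,\eta,\alpha,\beta,\gamma$.

\begin{remark}\label{rem}
Since $2\lambda-1\le\lambda^2$ and $2\gamma\alpha-\gamma^2\beta^2\le\alpha^2/\beta^2$, we have $2a\le\eta^2(p^{-2}+q^{-2}-1)$. Hence \eqref{olda} implies $p^{-2}+q^{-2}>1$. This is equivalent to $\theta<\pi/2$, and it gives $\sigma=0$ and $a_*>0$.
\end{remark}

The residual need not be monotone. The next estimate takes the place of monotonicity.

\begin{lem}\label{ray}
For every problem in $\PP$, the residual $A$ is $L$-Lipschitz, and
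\[
\|A(w)-A(w')+s(w-w')\|\ge\frac{\varphi(s)}{L+2s}\|w-w'\|,\quad\forall w,w'\in H,\ s\ge0 .
\]
\end{lem}

\begin{proof}
Let $x=w-w'\ne0$, and write $\Delta T,\Delta g,\Delta A$ for the corresponding increments. The angle between $x$ and $\Delta T$ is at most $\theta_1$, and the angle between $\Delta T$ and $\Delta g$ is at most $\theta_2$. So the angle between $x$ and $\Delta g$ is at most $\theta$, and $\langle x,\Delta g\rangle\ge-\sigma\|x\|^2$. Put
\[
b_1=\Delta T+sx,\qquad b_2=\gamma\Delta g+sx,\qquad e=\Delta A+sx .
\]
Then $\langle b_1,b_2\rangle\ge\varphi(s)\|x\|^2$. The increment of the projection is $b_1-e$, and the increment of its argument is $b_1-b_2$. Firm nonexpansiveness gives $\langle b_1-e,e-b_2\rangle\ge0$, whence
\[
\|e\|^2+\varphi(s)\|x\|^2\le\langle e,b_1+b_2\rangle\le(L+2s)\|e\|\,\|x\| .
\]
Dropping $\|e\|^2$ gives the lower estimate. Taking $s=0$ and dropping $\varphi(0)\|x\|^2$ gives the Lipschitz bound.
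\end{proof}

\section{Existence, uniqueness and approximation of the solution}\label{sec3}

In this section we assume $a_*>0$ and fix a problem in $\PP$. The function
\[
\chi(s):=\frac{s(L+2s)}{\varphi(s)}
\]
is continuous and bounded on $[0,\infty)$, and $\chi(0)=0$. If $s>0$, $y=w+A(w)/s$ and $y'=w'+A(w')/s$, then Lemma~\ref{ray} gives
\begin{equation}\label{lipJ}
\|w-w'\|\le\chi(s)\|y-y'\|,\qquad\|A(w)-A(w')\|\le s\big(1+\chi(s)\big)\|y-y'\| .
\end{equation}
Set $h_0=0$, $h_1=1/(8L)$, and for $j\ge1$,
\[
s_j=\frac1{h_j},\qquad h_{j+1}=h_j+\frac{h_j}{8(1+\chi(s_j))}.
\]
Put $\delta_j=h_{j+1}-h_j$ for $j\ge0$. Since $\chi$ is bounded, $s_j\to0$. Let $m\ge1$ be the first index with $\chi(s_m)\le1/8$. All these numbers depend only on the constants.

We first carry out the classical continuation in the resolvent parameter.

\begin{lem}\label{cont}
For each $j\ge0$, the map $I+h_jA$ is bijective. The maps $F_j:=A\circ(I+h_jA)^{-1}$ satisfy
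\[
\delta_j\Lip(F_j)\le\tfrac18,\qquad F_{j+1}(y)=F_j\big(y-\delta_jF_{j+1}(y)\big).
\]
\end{lem}

\begin{proof}
For $j=0$, bijectivity and the Lipschitz bound are clear. Assume that they hold for $j$, and let $y\in H$. The contraction $v\mapsto F_j(y-\delta_jv)$ has a fixed point $v$. The point $w=(I+h_jA)^{-1}(y-\delta_jv)$ satisfies $A(w)=v$ and $w+h_{j+1}A(w)=y$. Thus $I+h_{j+1}A$ is onto. By \eqref{lipJ}, it is injective and $\delta_{j+1}\Lip(F_{j+1})\le1/8$. Finally $F_{j+1}(y)=v$, which is the stated identity.
\end{proof}

The maps $F_j$ are defined implicitly. We approximate them by the explicit expressions
\begin{equation}\label{rec}
\begin{gathered}
F_{0,n}:=A\quad(n\ge0),\qquad F_{j,0}:=0\quad(j\ge1),\\
F_{j+1,n}:=F_{j,n+1}\circ\big(I-\delta_jF_{j+1,n-1}\big)\quad(j\ge0,\ n\ge1).
\end{gathered}
\end{equation}
Give $F_{j,n}$ the weight $2j+n$. Both terms on the right of the last line have weight one less than the term on the left, so the recursion is well founded.

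\begin{thm}\label{contr}
The problem has a unique solution $w^*$, and the map $\Phi:=I-h_mF_{m,4}$ satisfies
\[
\|\Phi(y)-w^*\|\le\tfrac14\|y-w^*\|,\quad\forall y\in H .
\]
\end{thm}

\begin{proof}
By \eqref{lipJ}, the map $J=(I+h_mA)^{-1}=I-h_mF_m$ is $\frac18$-Lipschitz. Its unique fixed point is the unique zero $w^*$ of $A$.

We show by induction on the weight that
\begin{equation}\label{digits}
\|F_{j,n}(y)-F_j(y)\|\le2^{-n}\|F_j(y)\|,\quad\forall y\in H.
\end{equation}
This is trivial if $j=0$ or $n=0$. For the pair $(j+1,n)$ with $n\ge1$, put
\[
v=F_{j+1}(y),\qquad z=y-\delta_jF_{j+1,n-1}(y).
\]
Since $v=F_j(y-\delta_jv)$, Lemma~\ref{cont} and the induction hypothesis give $\|F_j(z)-v\|\le2^{-n-2}\|v\|$. In particular $\|F_j(z)\|\le\frac98\|v\|$. Hence
\[
\|F_{j,n+1}(z)-v\|\le2^{-n-1}\cdot\tfrac98\|v\|+2^{-n-2}\|v\|\le2^{-n}\|v\|,
\]
which proves \eqref{digits}. It follows that $\|\Phi(y)-J(y)\|\le\frac1{16}\|y-J(y)\|\le\frac9{128}\|y-w^*\|$, and $\frac18+\frac9{128}<\frac14$.
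\end{proof}

The solution set does not depend on $\gamma$, so every problem in $\PP$ has exactly one solution. We next bound $m$ for the choice $\gamma=\gamma_0$.

\begin{lem}\label{count}
For every class $\PP$, the choice $\gamma=\gamma_0$ gives $a_*>0$ and $m\le1+13600\,\nu$.
\end{lem}

\begin{proof}
Put $b=\eta/q$. Then $\gamma\sigma\le\gamma\beta=\lambda/2+b$ and $\gamma\alpha=(\lambda/2+b)b$. For $s\ge0$ this gives
\[
\varphi(s)\ge s^2-bs+b^2+\tfrac\lambda2(s+b)\ge\psi(s):=\tfrac14(s+b)(s+b+\lambda)>0 .
\]
So $a_*>0$. For $1\le j<m$ we have $\chi(s_j)>1/8$ and $s_j\le8L$. Therefore
\[
s_j-s_{j+1}=\frac{s_j}{9+8\chi(s_j)}\ge\frac{s_j}{80\chi(s_j)}\ge\frac{\psi(s_j)}{1360L}.
\]
As $\psi$ is increasing, summation gives $m-1\le1360L\int_0^\infty ds/\psi(s)=1360L\cdot4\nu/\eta$. Finally, $L\le5\eta/2$.
\end{proof}

\section{Exponential convergence at order three}\label{sec4}

A direct evaluation of $\Phi$ keeps many intermediate vectors, whereas the state of \eqref{third} has only three. We show that three are enough.

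\begin{dfn}
A \emph{formula} is an expression obtained from the symbol $A$ by finitely many operations $cF$ $(c\in\R)$, $F+G$ and $G\circ(I+F)$, where $F$ and $G$ are formulas.
\end{dfn}

If $A$ is $L$-Lipschitz, a formula defines a map that vanishes at the zeros of $A$. Its Lipschitz constant is bounded in terms of $L$ and the formula. Every explicit Runge--Kutta step for $A$ has the form $I+F$ with a formula $F$, and so does $\Phi$.

\begin{dfn}\label{rule}
Fix $L>0$. A \emph{rule} $R$ assigns a map $H^3\to H^3$ to each real Hilbert space $H$ and each $L$-Lipschitz $A:H\to H$ having a zero. The map must fix $X^*=(w^*,0,0)$ for every zero $w^*$, and its Lipschitz constant must have a bound $\Lip(R)$ independent of $H$ and $A$. The distance between two rules is
\[
d(R,R'):=\sup_{H,\,A,\,w^*,\,X\ne X^*}\frac{\|R(X)-R'(X)\|}{\|X-X^*\|}.
\]
\end{dfn}

Limits of rules refer to $d$, and products are compositions, read from right to left. Composition is continuous, because
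\begin{equation}\label{comp}
d(R_1R_2,R_1'R_2')\le\Lip(R_1)\,d(R_2,R_2')+d(R_1,R_1')\big(\Lip(R_2)+d(R_2,R_2')\big).
\end{equation}
We call the following rules \emph{elementary}:
\begin{align*}
S_M(w,u,v)&=\big(w,M(u,v)\big),\quad M\in SL_2(\R),&B(w,u,v)&=(w,u,v-A(w)),\\
D_\varepsilon(w,u,v)&=(w+\varepsilon u,u,v),\quad0<|\varepsilon|<1,&Z(w,u,v)&=(w,0,0).
\end{align*}
For a formula $F$, we define the rule $E[F](w,u,v):=(w+F(w),0,0)$.

\begin{lem}\label{words}
For every formula $F$, the rule $E[F]$ is a limit of products of elementary rules. For $F=-h_mF_{m,4}$, products of at most $3^{2m+6}$ factors suffice.
\end{lem}

\begin{proof}
Let $U[F]$ and $V[F]$ be the rules that add $F(w)$ to $u$ and to $v$, respectively. Let $\cost(F)$ be the least $N\le\infty$ such that $V[F]$ is a limit of products of at most $N$ elementary rules, with value $\infty$ if there is no such $N$.

For $c\ne0$, both $U[cF]$ and $V[cF]$ have the form $S_MV[F]S_M^{-1}$, since $SL_2(\R)$ is transitive on nonzero vectors. Together with \eqref{comp}, this gives
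\begin{gather*}
\cost(0)=0,\qquad\cost(A)\le3,\qquad\cost(cF)\le\cost(F)+2,\\
\cost(F+G)\le\cost(F)+\cost(G).
\end{gather*}
For compositions we use the exact identity
\begin{equation}\label{key}
U[-cF/\varepsilon]\,D_{-\varepsilon}\,V[G]\,D_\varepsilon\,U[cF/\varepsilon]\,(w,u,v)=\big(w,\,u,\,v+G(w+cF(w)+\varepsilon u)\big).
\end{equation}
The first two factors applied move $w$ to $w+cF(w)+\varepsilon u$, the third changes $v$, and the last two restore $w$ and $u$. The rule \eqref{key} is within $\varepsilon\Lip(G)$ of $V[G\circ(I+cF)]$. Letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{cost}
\cost\big(G\circ(I+cF)\big)\le\cost(G)+2\cost(F)+6 .
\end{equation}
So every formula has finite cost. Moreover,
\[
Z\,D_\varepsilon\,U[cF/\varepsilon]\,(w,u,v)=(w+cF(w)+\varepsilon u,0,0),
\]
so $E[cF]$ is a limit of products of at most $\cost(F)+4$ elementary rules. By \eqref{rec}, \eqref{cost} and induction on the weight, $\cost(F_{j,n})+3\le6\cdot3^{2j+n}$. This gives the stated bound.
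\end{proof}

With $X=(w,u,v)=(w,\dot w,\ddot w)$, system \eqref{third} becomes
\[
\dot w=u,\qquad\dot u=v,\qquad\dot v=-\kappa v-\mu u-\rho A(w).
\]
The right-hand side vanishes at $X^*$ and is Lipschitz with constant $1+|\kappa|+|\mu|+L|\rho|$. For locally integrable coefficients, the Cauchy--Lipschitz theorem gives a unique strong global solution. By Gronwall's inequality, the map $X(0)\mapsto X(\tau)$ is a rule, which we call an \emph{evolution rule}. For fixed $\tau$, the same inequality shows that this rule depends continuously on $(\kappa,\mu,\rho)\in L^1(0,\tau)^3$.

\begin{thm}[Simulation]\label{sim}
Let $F$ be a formula, and let $L,\varepsilon>0$. There are $\tau>0$ and strictly positive $\tau$-periodic trigonometric polynomials $\kappa,\mu,\rho$ with the following property. For every $L$-Lipschitz operator $A$ with a zero $w^*$, on any real Hilbert space, every solution of \eqref{third} satisfies
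\[
\big\|X(\tau)-\big(w(0)+F(w(0)),0,0\big)\big\|\le\varepsilon\|X(0)-X^*\| .
\]
\end{thm}

\begin{proof}
Let $\mathcal S$ be the closure of the set of evolution rules with nonnegative integrable coefficients and arbitrary $\tau>0$. By concatenation of coefficients and \eqref{comp}, $\mathcal S$ is closed under products. We show that it contains all elementary rules.

\emph{Step 1: the rules $S_M$.} For $\kappa=\rho=0$ and $\mu=\omega^2>0$, the flow is
\[
R_\omega(t)=\begin{pmatrix}1&\omega^{-1}\sin\omega t&\omega^{-2}(1-\cos\omega t)\\0&\cos\omega t&\omega^{-1}\sin\omega t\\0&-\omega\sin\omega t&\cos\omega t\end{pmatrix}.
\]
It is periodic, so $R_\omega(t)\in\mathcal S$ for every real $t$, including negative $t$. Fix $c\in\R$. As $\omega\to\infty$, the rule $R_\omega(-c/\omega^2)$ tends to $N_c(w,u,v):=(w,u,v+cu)$. So $N_c\in\mathcal S$. The quarter-period map $R=R_\omega(\pi/(2\omega))$ is
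\[
R(w,u,v)=\big(w+u/\omega+v/\omega^2,\ v/\omega,\ -\omega u\big),
\]
and substitution gives
\[
R^{-1}N_{-c\omega^2}R\,(w,u,v)=(w-cv/\omega,\ u+cv,\ v).
\]
Letting $\omega\to\infty$ shows that $(w,u,v)\mapsto(w,u+cv,v)$ lies in $\mathcal S$. These two families of transvections generate $SL_2(\R)$, so every $S_M$ lies in $\mathcal S$.

\emph{Step 2: the rules $D_\varepsilon$.} We have $S_{-I}R_1(\pi)(w,u,v)=(w+2v,u,v)$. Every $D_\varepsilon$ is conjugate to this rule by some $S_M$.

\emph{Step 3: the rule $B$.} Take $\kappa=\mu=0$ and $\rho=1/\tau$ on $[0,\tau]$, with $\tau\le1$. Gronwall's inequality gives $\|X(t)-X^*\|\le e^{1+L}\|X(0)-X^*\|$. Hence $w$ and $u$ change by at most $\tau e^{1+L}\|X(0)-X^*\|$. Since $v(\tau)=v(0)-\frac1\tau\int_0^\tau A(w(t))\,dt$, the evolution rule tends to $B$ as $\tau\to0$.

\emph{Step 4: the rule $Z$.} Take $\kappa=2\omega$, $\mu=\omega^2$ and $\rho=0$. The system is linear, $(u,v)$ tends to zero, and $\omega^2w+2\omega u+v$ is conserved. As $\tau\to\infty$, the evolution rule tends to $(w,u,v)\mapsto(w+2u/\omega+v/\omega^2,0,0)$. This tends to $Z$ as $\omega\to\infty$.

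By Lemma~\ref{words}, $E[F]\in\mathcal S$. Choose an evolution rule with nonnegative coefficients on some $[0,\tau]$ that is within $\varepsilon/2$ of $E[F]$. The Fej\'er means of these coefficients are nonnegative and converge to them in $L^1(0,\tau)$. Means of high degree, increased by a small positive constant, have the required property.
\end{proof}

We can now prove the main convergence result.

\begin{thm}\label{main}
Assume that $a_*>0$, and let $r>0$. There are strictly positive trigonometric polynomials $\kappa,\mu,\rho$ with a common period, and a number $C\ge1$, all depending only on $r$ and the constants, such that for every problem in $\PP$, every trajectory of \eqref{third} satisfies
\[
\|X(t)-X^*\|\le Ce^{-rt}\|X(0)-X^*\|,\quad\forall t\ge0 .
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{sim} with $F=-h_mF_{m,4}$ and $\varepsilon=1/4$. By Theorem~\ref{contr}, each period multiplies $\|X-X^*\|$ by at most $1/2$. Gronwall's inequality bounds the growth within a period. This proves the claim for $r_0=(\log2)/\tau$.

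For general $r$, put $c=r/r_0$. The solutions for the coefficients $c\kappa(ct)$, $c^2\mu(ct)$, $c^3\rho(ct)$ are the functions $w(ct)$, where $w$ solves the original system. They satisfy the estimate with rate $r$ and a larger $C$.
\end{proof}

Knowledge of the constants can be dispensed with.

\begin{cor}\label{free}
There are positive piecewise smooth functions $\kappa,\mu,\rho$ and a positive piecewise constant function $\gamma$ on $[0,\infty)$ with the following property. For every problem in any class $\PP(\lambda,\eta,\alpha,\beta)$, every trajectory of \eqref{third}, with $A$ formed using $\gamma(t)$, satisfies $\|w(t)-w^*\|=O(e^{-rt})$ for all $r>0$.
\end{cor}

\begin{proof}
The classes $\PP_k=\PP(1/k,k,1/k,k)$, $k\ge2$, increase and contain every such problem. Apply Theorem~\ref{main} to $\PP_k$ with its parameter $\gamma_0$ and with $r=2k$, and let $C_k$ be the resulting constant. Put $t_2=0$ and choose $t_{k+1}\ge t_k+1$ so large that
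\[
C_kC_{k+1}e^{-2k(t_{k+1}-t_k)}\le e^{-(k+1)t_{k+1}} .
\]
This is possible because $2k>k+1$. On $[t_k,t_{k+1})$ use the $k$-th system, shifted to start at $t_k$.

Let the problem lie in $\PP_{k_0}$, and put $x_k=\|X(t_k)-X^*\|$. For $k\ge k_0$ we have $C_{k+1}x_{k+1}\le e^{-(k+1)t_{k+1}}x_k$, and in particular $x_k\le x_{k_0}$. Hence $\|X(t)-X^*\|\le e^{-(k+1)t}x_{k_0}$ on $[t_{k+1},t_{k+2}]$.
\end{proof}

\section{Discrete Systems and Their Linear Convergence}\label{sec5}

Replacing the derivatives in \eqref{third} by differences with unit step gives
\begin{equation}\label{disc3}
\begin{aligned}
w_{n+1}-3w_n+3w_{n-1}-w_{n-2}&+\kappa_n(w_n-2w_{n-1}+w_{n-2})\\
&+\mu_n(w_n-w_{n-1})+\rho_nA(w_n)=0 .
\end{aligned}
\end{equation}
Here we allow coefficients of either sign. Then $w_{n+1}$ can be any affine combination of $w_n,w_{n-1},w_{n-2}$, plus any multiple of $A(w_n)$.

\begin{thm}\label{threestep}
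Assume that $a_*>0$. There are an integer $N$ and $N$-periodic real sequences $\kappa_n,\mu_n,\rho_n$, depending only on the constants, such that \eqref{disc3} converges linearly to $w^*$ for every problem in $\PP$ and all starting points. If $w_{-2}=w_{-1}=w_0$, then
\[
\|w_{kN}-w^*\|\le2^{-k}\|w_0-w^*\|,\quad\forall k\ge0 .
\]
For $\gamma=\gamma_0$ one can take $N\le e^{C_0\nu}$, where $C_0$ is an absolute constant.
\end{thm}

\begin{proof}
Use the state $X=(w,u,v)=(w_n,w_{n-1}-w_n,w_{n-2}-w_n)$. Each step is then a rule. A block of three steps overwrites the stored points $w+v$, $w+u$ and $w$, in this order, and any step may leave its point unchanged. The first step of the block evaluates $A$ at $w$.

One block therefore realizes $B$, or $Z$, or either transvection $v\mapsto v+cu$, $u\mapsto u+cv$. One block also realizes $D_\varepsilon$, by writing in turn
\[
w+v+\varepsilon u,\qquad w+(1+\varepsilon)u,\qquad w+\varepsilon u .
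\]
The last point is an affine combination of $w$ and $w+(1+\varepsilon)u$. Every matrix in $SL_2(\R)$ is a product of at most four of the transvections above. So each elementary rule takes at most $12$ steps.

By Lemma~\ref{words}, some sequence of $N\le12\cdot3^{2m+6}$ steps is within $1/4$ of $E[-h_mF_{m,4}]$. By Theorem~\ref{contr}, it multiplies $\|X-X^*\|$ by at most $1/2$. Repeat it periodically. The growth within a period is bounded, so the whole sequence converges linearly. The bound on $N$ follows from Lemma~\ref{count} and $\nu\ge\log2$.
\end{proof}

Two stored points also suffice, if the residual in \eqref{hb} is evaluated at the extrapolated point:
\begin{equation}\label{disc2}
y_n=w_n+(1-\kappa_n)(w_n-w_{n-1}),\qquad w_{n+1}=y_n-\rho_nA(y_n).
\end{equation}

\begin{thm}\label{twostep}
Assume that $a_*>0$. There are periodic sequences $\kappa_n\ge1$ and $\rho_n\in\R$, depending only on the constants, such that \eqref{disc2} converges linearly to $w^*$ for every problem in $\PP$ and all starting points.
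\end{thm}

\begin{proof}
Use the state $(w,v)=(w_n,w_{n-1}-w_n)$, and define rules on $H^2$ as in Definition~\ref{rule}. Let $\mathcal S_2$ be the closure of the set of finite products of steps \eqref{disc2} with $\kappa_n\ge1$. The step with $\kappa_n=2$, $\rho_n=0$ is $\Sigma(w,v)=(w+v,-v)$. For $s\ge0$, the step with $\kappa_n=1+s$, $\rho_n=-c$, followed by $\Sigma$, is
\[
B_{s,c}(w,v)=\big(w,\ sv+cA(w+sv)\big).
\]

Let $\mathcal N$ be the smallest linear space of formulas that is closed under $F\mapsto A\circ(I+F)$; we identify formulas that always define the same map. Then $A\in\mathcal N$. The identity
\[
A\circ(I+G)\circ(I+F)=A\circ\big(I+F+G\circ(I+F)\big)
\]
shows, by induction on the construction of $G$, that $G\circ(I+F)\in\mathcal N$ whenever $F,G\in\mathcal N$. So $\mathcal N$ contains every formula.

Put $V[F](w,v)=(w,v+F(w))$. The formulas $F$ with $V[cF]\in\mathcal S_2$ for all $c\in\R$ form a linear space. If $F$ belongs to it, then so does $A\circ(I+F)$, because
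\[
B_{1/\varepsilon,0}\,V[-F]\,B_{1,\varepsilon c}\,V[F]\,B_{\varepsilon,0}\,(w,v)=\big(w,\ v+cA(w+F(w)+\varepsilon v)\big)
\]
and we may let $\varepsilon\downarrow0$. Thus $V[F]\in\mathcal S_2$ for every formula $F$. In particular, $\mathcal S_2$ contains
\[
B_{0,0}\,\Sigma\,V[-h_mF_{m,4}]\,B_{0,0}:(w,v)\mapsto(\Phi(w),0).
\]
Choose a finite product of steps within $1/4$ of this rule, repeat it periodically, and conclude as in Theorem~\ref{threestep}.
\end{proof}

\section{Lower Bounds and an Example}\label{sec6}

We first show that the order in Theorem~\ref{main} cannot be lowered. A planar rotation is enough.

\begin{thm}\label{ordertwo}
Assume that $p^{-2}+q^{-2}\le1$. There is a problem in $\PP$ on $\R^2$ such that, for every $\gamma>0$, the distance to $w^*$ is nondecreasing along
\begin{itemize}
\item[(i)] every solution of $\dot w+\rho(t)A(w)=0$, and every solution of \eqref{second} with $\dot w(0)=0$, for arbitrary real $\kappa,\rho\in L^1_{\rm loc}$;
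\item[(ii)] every sequence \eqref{hb} with $w_{-1}=w_0$, $\kappa_n\le1$ and $\rho_n\in\R$.
\end{itemize}
\end{thm}

\begin{proof}
Take $K=H=\C$, $f=0$, $T(w)=\eta e^{i\theta_1}w$ and $g(w)=i\beta w$. Since $0<\pi/2-\theta_1\le\theta_2$, this problem lies in $\PP$. Here $w^*=0$ and $\langle A(w),w\rangle=0$. So the first-order system preserves $\|w\|$. Along \eqref{second},
\[
\frac d{dt}\Big(e^{\int_0^t\kappa}\langle w,\dot w\rangle\Big)=e^{\int_0^t\kappa}\|\dot w\|^2\ge0,
\]
and hence $\langle w,\dot w\rangle\ge0$. For (ii), put $b_n=\langle w_n-w_{n-1},w_n\rangle$. Then $b_0=0$ and $\langle w_{n+1}-w_n,w_n\rangle=(1-\kappa_n)b_n$. Consequently $b_{n+1}=(1-\kappa_n)b_n+\|w_{n+1}-w_n\|^2$. By induction $b_n\ge0$, and so $\|w_{n+1}\|\ge\|w_n\|$.
\end{proof}

The remaining bounds place no restriction on order or memory.

\begin{dfn}
A \emph{residual algorithm with $N$ evaluations} is a deterministic procedure in $H=\ell^2$, started at $w_0=0$. It chooses points $y_1,\dots,y_N$ and an output $y_{N+1}$, each as an arbitrary function of the constants and the earlier values $A(y_i)$. It has no other access to $K,f,T,g$.
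\end{dfn}

Call a pair $(T,G)$ of real $2\times2$ matrices \emph{admissible} if it satisfies the conditions imposed on $(T,g)$ in $\PP$.

\begin{lem}\label{spec}
Let $\Pi$ be an orthogonal projection of $\R^2$. Let $\Gamma\subset\C$ be nonempty and compact, and assume that each $z\in\Gamma$ is an eigenvalue of $(I-\Pi)T+\gamma\Pi G$ for some admissible pair. Let $N\le\infty$, and assume that $|Q(0)|\le\Lambda\max_\Gamma|Q|$ for all complex polynomials $Q$ of degree at most $N$.
\begin{itemize}
\item[(i)] There are a problem in $\PP$ on a separable space, with linear residual and $w^*=0$, and a unit vector $x$, such that $\|Q(A)x\|\ge1/\Lambda$ for all real polynomials $Q$ of degree at most $N$ with $Q(0)=1$.
\item[(ii)] If $N<\infty$, then for every residual algorithm with $N$ evaluations there is a problem in $\PP$ with $\|w^*\|=1$ and $\|y_{N+1}-w^*\|\ge1/\Lambda$. If $\Pi=I$, this problem has $K=H$ and $f=0$.
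\end{itemize}
\end{lem}

\begin{proof}
(i) Let $Y$ be the compact set of tuples $(T,G,z,\xi)$ in which $(T,G)$ is admissible, $z\in\Gamma$, and $\xi\in\C^2$ is a unit eigenvector of $(I-\Pi)T+\gamma\Pi G$ for $z$. By the Hahn--Banach and Riesz theorems, the functional $Q\mapsto Q(0)$ on polynomials of degree at most $N$ is represented by a complex measure on $Y$ of total variation at most $\Lambda$. Normalizing its variation gives a probability measure $\mathbb P$ with
\[
|Q(0)|\le\Lambda\int_Y|Q(z)|\,d\mathbb P .
\]
Regard $H_0=L^2(Y,\mathbb P;\C^2)$ as a real Hilbert space. Let $T$ and $g$ act by pointwise multiplication by the matrices $T$ and $G$. Let $f=0$, and let $K$ be the range of pointwise multiplication by $\Pi$. The matrices act separately on real and imaginary parts, so this problem lies in $\PP$. Its residual is multiplication by $(I-\Pi)T+\gamma\Pi G$. For the function $x=\xi$ we obtain $\|Q(A)x\|^2=\int_Y|Q(z)|^2d\mathbb P\ge\Lambda^{-2}$.

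(ii) For a linear isometry $W:H_0\to\ell^2$, consider the problem with $f=0$ and
\begin{gather*}
T_W(w)=WT(W^*w-x)+\eta(I-WW^*)w,\\
g_W(w)=Wg(W^*w-x)+\beta(I-WW^*)w,\qquad K_W=\{w:W^*w\in K\}.
\end{gather*}
It lies in $\PP$, its solution is $Wx$, and its residual is
\[
A_W(w)=WA(W^*w-x)+\gamma\beta(I-WW^*)w .
\]
Let $\KK_0=\{0\}$ and $\KK_k=\operatorname{span}\{Ax,\dots,A^kx\}$. We build $W$ while the algorithm runs. When $y_k$ is queried, extend $W$ isometrically from $\KK_{k-1}$ to $\KK_k$, so that the image of $\KK_k\cap\KK_{k-1}^\perp$ is orthogonal to $y_1,\dots,y_k$. After the output, extend $W$ to $H_0$, so that the image of $\KK_N^\perp$ is orthogonal to $y_1,\dots,y_{N+1}$. Each extension exists, since $H_0$ is separable and only finitely many directions are excluded.

These choices ensure that $W^*y_k=(W|_{\KK_{k-1}})^*y_k\in\KK_{k-1}$. Thus $A_W(y_k)$ depends only on $y_k$ and $W|_{\KK_k}$, and can be returned when $y_k$ is queried. Finally $W^*y_{N+1}\in\KK_N$, so (i) gives
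\[
\|y_{N+1}-Wx\|\ge\|W^*y_{N+1}-x\|\ge1/\Lambda .\qedhere
\]
\end{proof}

\begin{thm}\label{imposs}
Assume that $a_*\le0$, with $\gamma$ fixed.
\begin{itemize}
\item[(i)] There are a problem in $\PP$ and a point $w_0\ne w^*$ with the following property. For every $k\ge1$ and all real locally integrable coefficients, the solution of
\[
w^{(k)}+\sum_{i=1}^{k-1}c_i(t)w^{(i)}+\rho(t)A(w)=0
\]
that starts at rest from $w_0$ satisfies $\|w(t)-w^*\|\ge\|w_0-w^*\|$ for all $t\ge0$.
\item[(ii)] For every $N$ and every residual algorithm with $N$ evaluations, some problem in $\PP$ has $\|y_{N+1}-w^*\|\ge\|w_0-w^*\|=1$.
\end{itemize}
\end{thm}

\begin{proof}
The assumption forces $\sigma=-\beta\cos\theta>0$. For $s\in[0,1]$, let $T_s$ be $\eta$ times the rotation by $s\theta_1$, and let $G_s$ be $\beta$ times the rotation by $s\theta$. These pairs are admissible. With $\Pi=\operatorname{diag}(1,0)$,
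\[
(I-\Pi)T_s+\gamma\Pi G_s=\begin{pmatrix}\gamma\beta\cos s\theta&-\gamma\beta\sin s\theta\\ \eta\sin s\theta_1&\eta\cos s\theta_1\end{pmatrix}.
\]
The determinant is $\gamma\eta\beta\cos s\theta_2>0$. At $s=0$ both eigenvalues are positive. At $s=1$ the determinant is $\gamma\alpha$ and the trace is $\lambda-\gamma\sigma\le-2\sqrt{\gamma\alpha}$, so both eigenvalues are real and negative.

The quadratic formula therefore gives a continuous path of nonzero eigenvalues in the closed upper half-plane, from the positive axis to the negative axis. Together with its complex conjugate, it forms a closed curve $\Gamma$ that winds once around $0$. So $0$ lies in a bounded component of $\C\setminus\Gamma$. By the maximum principle, Lemma~\ref{spec} applies with $\Lambda=1$ for every $N\le\infty$. This proves (ii).

For (i), take the problem of Lemma~\ref{spec}(i) with $N=\infty$, and put $w_0=x$. Let $\KK$ be the closed span of $Ax,A^2x,\dots$. Every point of $x+\KK$ has norm at least $1$, and $A(x+\KK)\subset\KK$. The equation for $w-x$ can thus be solved in $\KK$. By uniqueness, the trajectory stays in $x+\KK$.
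\end{proof}

Finally, the exponential period in Theorem~\ref{threestep} is not caused by the limited memory. The following is an analogue for $\PP$ of the angular-gap bound in \cite{CEMMU}.

\begin{thm}\label{explower}
Let $p,q\ge2$. For every residual algorithm with $N$ evaluations, even one that chooses a new $\gamma$ at each evaluation, some problem in $\PP$ has $\|w_0-w^*\|=1$ and
\[
\|y_{N+1}-w^*\|\ge\exp\big(-6Ne^{-\nu/2}\big).
\]
Hence relative error $\varepsilon$ requires at least $\frac16e^{\nu/2}\log(1/\varepsilon)$ evaluations in the worst case.
\end{thm}

\begin{proof}
We use Lemma~\ref{spec} with $\Pi=I$. On the resulting problems $A=\gamma g$, so varying $\gamma$ gives no information, and we may fix $\gamma=1/\beta$. Let
\[
\Gamma=\big\{z:|z|\le1,\ \re(ze^{-i\vartheta})\ge1/q\text{ for some }|\vartheta|\le\theta_1\big\}.
\]
For such $z$ and $\vartheta$, multiplication by $\eta e^{i\vartheta}$ and by $\beta z$ on $\C=\R^2$ is an admissible pair $(T,G)$, and $z$ is an eigenvalue of $\gamma G$. Since $\theta_1,\theta_2\ge\pi/3$, the set $\Gamma$ contains $[1/2,1]$ and the arc $\{|z|=1,\ \re z\ge-1/2\}$.

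Let $Q$ have degree at most $N$, with $|Q|\le1$ on $\Gamma$. Bernstein's inequality for the interval $[1/2,1]$ states that $|Q(z)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^N$, where $\zeta=4z-3$. Hence $|Q|\le15^N\le e^{3N}$ on the closed unit disc.

Put $c=p/q$ and $\Omega=\{|z|<1\}\setminus\Gamma$, an open set containing $0$. On $\Omega$ we have $\re\big((c-z)e^{\pm i\theta_1}\big)>0$, and so
\[
|\arg(c-z)|<\arcsin(1/p)\le\pi/(3p).
\]
Thus $b(z)=\re\big((c-z)^p\big)$ is harmonic on $\Omega$, continuous on $\overline\Omega$, and at least $\frac12|c-z|^p$. A boundary point of $\Omega$ either lies in $\Gamma$, or satisfies $|z|=1$ and $\re z<-1/2$. In both cases
\[
\log|Q(z)|\le6N\big(c+\tfrac12\big)^{-p}\,b(z).
\]
By the maximum principle for subharmonic functions, this also holds at $z=0$. So
\[
\log|Q(0)|\le6N\Big(1+\frac q{2p}\Big)^{-p}\le6Ne^{-\nu/2},
\]
and Lemma~\ref{spec}(ii) completes the proof.
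\end{proof}

\begin{exm}
Let $\eta=\beta=1$ and $\lambda=\alpha=1/2$, so that $p=q=2$. Then $a=-(\gamma^2-\gamma+1)/2<0$ for every $\gamma$, and the results of \cite{Tran2,Tran3} do not apply. By Theorem~\ref{ordertwo}, no system \eqref{second} converges on the whole class. Here $\sigma=1/2$ and $a_*=\frac12+\sqrt{2\gamma}-\frac\gamma2$. A positive periodic system \eqref{third} therefore converges on the whole class when
\[
\gamma<5+2\sqrt6 .
\]
For $\gamma\ge5+2\sqrt6$, no system of the form in Theorem~\ref{imposs} does, whatever its order.
\end{exm}

\section{Conclusion}\label{sec7}

For the class $\PP$ and a fixed $\gamma$, scalar-coefficient residual dynamics can solve every problem exactly when $a_*>0$. Order three with positive periodic coefficients covers this whole range, and it is the least possible order when $p^{-2}+q^{-2}\le1$. For $p,q\ge2$ and $\gamma=\gamma_0$, three stored points attain the optimal number of residual evaluations per digit, up to the constant in the exponent.

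These results describe what the model permits, and the constructions are not proposed as practical solvers. They use coefficients of widely different sizes and assume exact arithmetic. The lower bounds do not cover methods that evaluate $T$ and $g$ separately. Two questions remain open here. One is the best constant in the exponent for three stored points. The other is whether the unmodified scheme \eqref{hb} covers the whole range $a_*>0$ when values $\kappa_n>1$ are allowed.

\end{document}
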